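\documentclass[runningheads,12pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{observation}{Observation}

\begin{document}

\title{A Short Proof that Cycles Admit Neighborhood Stable Assignments under Binary Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Neighborhood Stability on Cycles}
\institute{}

\maketitle

\begin{abstract}
An assignment of agents to the vertices of a graph is \emph{neighborhood stable} if no two adjacent agents both gain by trading places.
Aziz, Lisowski, Suzuki, and Vollen proved that, for $n$ agents with binary preferences on an $n$-vertex cycle, such an assignment exists and can be found in time $O(n^3)$.
We give a short, self-contained proof of their theorem.
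We keep the greedy construction from the easy case of their proof, and replace the hard case, which rests on path partitions, by a one-paragraph count of what happens when a single agent is moved.
The resulting algorithm runs in time $O(n^2)$.
\end{abstract}

\section{Introduction}

A host is laying out place cards on a round table.
Each guest likes some of the other guests, who need not return the feeling, and wants to have as many of them as possible in the two adjacent chairs.
Two guests who sit side by side will trade chairs if this leaves both of them better off.
Can the host always lay out the cards so that everybody stays put?

This is a question about the seat arrangement model of Bodlaender et al.~\cite{BHJ20}, in which agents are placed on the vertices of a \emph{seat graph}.
If guests could also trade chairs across the table, the answer would be no: Berriaud et al.~\cite{BCW23} found five guests for whom every arrangement fails.
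Aziz et al.~\cite{ALSV24} introduced \emph{neighborhood stability}, which only rules out trades between adjacent agents, and their central result is that the answer is then yes.

Their proof has an easy case and a hard case.
The easy case applies when two agents approve a common third agent while neither approves the other, a configuration that we call a \emph{fork}.
The three agents are then seated in a row, and the table is filled greedily.
In the hard case there is no fork, and the agents are seated according to a minimal partition of the preference graph into directed paths.
An insertion claim for paths is proved by induction, and blocking pairs are classified by their position in the partition and by the lengths of the paths involved.
Each blocking pair leads to a partition with fewer paths, which is made minimal again before the next round.
As the theorem itself makes no mention of paths, we ask:
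\begin{quote}
\centering
\emph{Can one reach a neighborhood stable assignment on a cycle by working directly with an arbitrary seating?}
\end{quote}

\paragraph{Contributions}
We show that one can, and obtain a short proof of the theorem for all cycles and all binary preferences.
Given two neighbors who want to swap, we take the right one out of the circle, and walk her to the right until she stands just before someone she approves.
Either seating her there increases the number of agents who approve their right neighbor, or she and her two prospective neighbors form a fork.

This one step replaces the whole hard case, that is, the path partitions, Claim~1, and Lemma~1 of~\cite{ALSV24}.
It applies to any assignment with an adjacent blocking pair, so there is no structure to set up or restore, and all such pairs are treated alike.
There is also no need to search for a fork in advance, since an unsuccessful step exhibits one.
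As a by-product, the running time drops from $O(n^3)$ to $O(n^2)$.

\subsection*{Related Work}

To our knowledge, the only earlier proof of the theorem is that of Aziz et al.~\cite[Theorem~2]{ALSV24}, and we owe several ingredients to it.
The fork and its greedy completion are their Case~1, which we prove again to keep this paper self-contained.
Our Observation~\ref{obs:block} combines their two observations on blocking pairs.
They, too, measure progress by counting the agents who approve their right neighbor, and their Lemma~1 also relocates a member of a blocking pair, by inserting her into a path of the partition.
What is new here is that the relocation can be carried out on the circle itself, for arbitrary seatings and arbitrary binary preferences.
The reason is that an envious agent approves someone but not everyone, so that somewhere on the circle an agent she does not approve is followed by one she does.

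Inserting a vertex at such a place is a classical device, familiar from proofs of the theorems of R\'edei~\cite{Red34} and Camion~\cite{Cam59} on Hamiltonian paths and cycles in tournaments.
Digraphs without a fork are known as \emph{locally in-semicomplete}; see Bang-Jensen et al.~\cite{BHP93} for the extension of Hamiltonicity results in this direction.
Our proof does not rely on any of these results.

In the broader literature, Ceylan et al.~\cite{CCR23} study the complexity of finding stable seat arrangements, and Bil\`o et al.~\cite{BBLM22} consider swaps restricted to neighbors in Schelling games.
Glitzner~\cite{Gli26} studies seat arrangements under a different stability notion, in which two agents deviate by leaving their seats together.

\section{Preliminaries}

Let $\mathcal{A}$ be a set of $n$ agents.
Their \emph{binary preferences} are given by a loopless directed graph $\mathcal{P}$ on $\mathcal{A}$, in which arcs in both directions between two agents are allowed.
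We write $i\rightarrow j$, and say that $i$ \emph{approves} $j$, when $(i,j)$ is an arc of $\mathcal{P}$; otherwise we write $i\nrightarrow j$.
The indicator $\mathbb{I}[i\rightarrow j]$ equals $1$ in the first case and $0$ in the second.

The seat graph is the cycle $\mathcal{C}_n$, where $n\geq 3$.
An \emph{assignment} places one agent on each vertex, and we write it as a cyclic sequence $\pi=(x_1,\ldots,x_n)$ with indices taken modulo $n$.
The \emph{left} and \emph{right neighbors} of $x_i$ are $x_{i-1}$ and $x_{i+1}$, and her \emph{utility} is
\[
u_{x_i}(\pi)=\mathbb{I}[x_i\rightarrow x_{i-1}]+\mathbb{I}[x_i\rightarrow x_{i+1}].
\]
Two agents form a \emph{blocking pair} if exchanging their seats strictly increases the utility of both.

\begin{definition}[Neighborhood Stability]
An assignment $(x_1,\ldots,x_n)$ is \emph{neighborhood stable} if none of the $n$ pairs $x_i,x_{i+1}$ is a blocking pair.
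\end{definition}

For $n=3$, a swap changes nobody's neighbors, so every assignment is neighborhood stable.
From now on we assume that $n\geq 4$, which makes any four consecutive agents distinct.

\section{Neighborhood Stability on Cycles}

We prove the theorem of Aziz et al.~\cite{ALSV24} with an improved time bound.

\begin{theorem}\label{thm:cycle}
For any $n$ agents with binary preferences, the cycle $\mathcal{C}_n$ admits a neighborhood stable assignment, and one can be computed in time $O(n^2)$.
\end{theorem}

The proof uses two notions.
The \emph{score} of a cyclic sequence of agents, which need not contain all of $\mathcal{A}$, is the number of its members who approve their right neighbor.
A \emph{fork} is a triple $(s,w,t)$ of distinct agents such that
\[
s\rightarrow w,\qquad t\rightarrow w,\qquad s\nrightarrow t,\qquad t\nrightarrow s.
\]
Algorithm~\ref{alg:cycle} raises the score by moving one agent at a time.
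It stops when the assignment is neighborhood stable, or when it runs into a fork, from which it builds a new assignment greedily.
The only fact that we need about blocking pairs is the following.

\begin{observation}\label{obs:block}
Let $a,b,c,d$ be consecutive agents of an assignment, from left to right.
Then $b$ and $c$ form a blocking pair if and only if
\begin{equation}\label{eq:block}
b\nrightarrow a,\qquad c\rightarrow a,\qquad b\rightarrow d,\qquad c\nrightarrow d.
\end{equation}
\end{observation}

Indeed, $b$ and $c$ remain neighbors after the swap, while $b$ trades her other neighbor $a$ for $d$, and $c$ trades $d$ for $a$.

\begin{algorithm}[t]
\caption{Neighborhood Stability by Reinsertion}\label{alg:cycle}
\DontPrintSemicolon
\KwIn{Preference graph $\mathcal{P}$ on $n\geq 4$ agents}
\KwOut{A neighborhood stable assignment on $\mathcal{C}_n$}
\BlankLine
Let $\pi$ be any assignment\;
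\While{$\pi$ has consecutive agents $a,b,c,d$, from left to right, satisfying \eqref{eq:block}}{
  Remove $c$ from $\pi$ and close the gap\;
  Let $w$ be the first agent to the right of $d$ whom $c$ approves\;
  Let $s$ be the left neighbor of $w$\;
  \If{$s\rightarrow w$ and $s\nrightarrow c$}{
    Set $(x_1,x_2,x_3)=(s,w,c)$, and regard all other agents as unseated\;
    \For{$i=4$ \KwTo $n$}{
      Seat as $x_i$ an unseated agent, choosing one who approves $x_{i-1}$ if possible\;
    }
    \Return{$(x_1,\ldots,x_n)$}\;
  }
  Insert $c$ into $\pi$ between $s$ and $w$\;
}
\Return{$\pi$}\;
\end{algorithm}

\vspace{1em}
\noindent\emph{Proof of Theorem~\ref{thm:cycle}.}
We analyze Algorithm~\ref{alg:cycle} in two steps.

\paragraph*{Step 1: Each iteration of the while loop raises the score or finds a fork.}
Let $a,b,c,d$ satisfy~\eqref{eq:block}.
Since $b\rightarrow d$ and $c\nrightarrow d$, removing $c$ changes the score by
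\[
\mathbb{I}[b\rightarrow d]-\mathbb{I}[b\rightarrow c]-\mathbb{I}[c\rightarrow d]
=1-\mathbb{I}[b\rightarrow c]\geq 0.
\]
The agent $w$ exists because $c\rightarrow a$.
Her left neighbor $s$ is either $d$ or an agent passed on the way from $d$ to $w$, so $c\nrightarrow s$.
Since $c\rightarrow w$, inserting $c$ between $s$ and $w$ changes the score by
\[
1+\mathbb{I}[s\rightarrow c]-\mathbb{I}[s\rightarrow w].
\]
This is positive unless $s\rightarrow w$ and $s\nrightarrow c$, which is the condition tested by the algorithm.
If that condition holds, then together with $c\rightarrow w$ and $c\nrightarrow s$ it says that $(s,w,c)$ is a fork.

\paragraph*{Step 2: The assignment built from a fork is neighborhood stable.}
Let $(x_1,x_2,x_3)$ be the fork.
We check that~\eqref{eq:block} fails for every pair of neighbors.
It fails for the pair $x_n,x_1$ because $x_1\rightarrow x_2$, and for the pair $x_1,x_2$ because $x_1\nrightarrow x_3$.
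For a pair $x_i,x_{i+1}$ with $2\leq i\leq n-1$, it is enough that
\[
x_i\rightarrow x_{i-1}\qquad\text{or}\qquad x_{i+1}\nrightarrow x_{i-1}.
\]
This holds for $i=2$ because $x_3\nrightarrow x_1$, and for $i=3$ because $x_3\rightarrow x_2$.
For $i\geq 4$, agent $x_{i+1}$ was still unseated when $x_i$ was chosen, so if $x_{i+1}$ approves $x_{i-1}$, then so does $x_i$.

\medskip

The score is an integer between $0$ and $n$.
By Step~1, the algorithm therefore stops after at most $n$ insertions.
It returns either an assignment in which no four consecutive agents satisfy~\eqref{eq:block}, or the assignment built from a fork.
The former is neighborhood stable by Observation~\ref{obs:block}, and the latter by Step~2.

\vspace{1em}
\noindent\textbf{Analysis of running time}\\
We store $\mathcal{P}$ as an adjacency matrix, which takes $O(n^2)$ time to set up.
Searching for $a,b,c,d$, searching for $w$, and moving $c$ each take $O(n)$ time, and each is done at most $n+1$ times.
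The for loop is entered at most once, and spends $O(n)$ time per seat.
The total is $O(n^2)$.
\qed

\vspace{1em}

The following example illustrates the two ways in which the algorithm can stop.
Its second half also shows that maximizing the score does not suffice on its own.

\begin{example}
Take four agents and the initial assignment $(a,b,c,d)$.

Suppose first that the arcs are $a\rightarrow b\rightarrow d\rightarrow c\rightarrow a$ and $a\rightarrow d$.
Aziz et al.~\cite[Proposition~1]{ALSV24} show that, from this assignment, swaps of adjacent blocking pairs go on forever.
Algorithm~\ref{alg:cycle} removes $c$, finds $w=a$ and $s=d$, and inserts $c$ between them.
It then returns $(a,b,d,c)$, which has score $4$.

Suppose instead that the arcs are $a\rightarrow b$, $b\rightarrow c$, $b\rightarrow d$, $c\rightarrow a$, and $d\rightarrow a$.
As $c$ and $d$ approve only $a$, at most one of them contributes to the score.
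The maximum score is thus $3$, and it is attained only by $(a,b,c,d)$ and $(a,b,d,c)$.
In both, $b$ and her right neighbor form a blocking pair.
Here the algorithm finds the fork $(d,a,c)$ and returns the neighborhood stable assignment $(d,a,c,b)$, which has score $2$.
\end{example}

\section{Conclusion}

On a cycle with binary preferences, every adjacent blocking pair yields either a higher score or a fork, and every fork yields a neighborhood stable assignment.
These two facts prove the theorem of Aziz et al.\ and give a quadratic-time algorithm.

The first fact uses the shape of the seat graph in an essential way: closing a gap in one place and opening one in another turns a cycle into the same cycle.
It would be interesting to find a substitute for this operation on trees or grids, for which Aziz et al.~\cite{ALSV24} raise the question of existence.

\end{document}
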